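\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\tP}{\widetilde{\mathbf{P}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bX}{\bar X}
\newcommand{\bu}{\bar u}
\newcommand{\bs}{\bar\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Reverse Inclusions between MP and DPP for Risk-Sensitive Stochastic Control: Exact Second-Order Jets under a H\"ormander Condition}
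\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We consider a risk-sensitive stochastic control problem with bounded costs, a compact control domain that need not be convex, and data whose first two state derivatives are bounded and Lipschitz. The adjoint processes are known to give a subset $\{p\}\times[P,\infty)$ of the second-order superjet of the value function along an optimal trajectory. We bound the superjet from the other side. With no nondegeneracy assumption, the loss in the known inclusion satisfies a dissipation inequality driven by $P\bs-q$. If the linearized system is instantly controllable through the noise, the inclusion is an equality at all times after the initial one if and only if $P\bs=q$. Suppose next that the controlled generators are locally built on one H\"ormander system, whose noise directions the optimal control keeps active at almost all times. Then the value function is twice differentiable along the optimal trajectory at almost all times, and its superjet equals $\{p\}\times[\Gamma,\infty)$ at all but countably many times. The process $\Gamma$ is computed from the joint law of the state and $p$, and it solves the second-order adjoint equation with an additional nondecreasing term.

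\section{Introduction}

Optimal controls can be described in two classical ways. The \emph{maximum principle} (MP) attaches adjoint processes to one optimal trajectory, while the \emph{dynamic programming principle} (DPP) works with the value function $V$ on the whole state space. If $V$ is smooth, the first-order adjoint pair is $p=V_x$, $q=V_{xx}\sigma$ along the trajectory; see Bismut \cite{B78}. For nonsmooth $V$, Zhou \cite{Z91} (see also \cite{YZ99}) showed that $p$ and Peng's second-order adjoint process $P$ \cite{P90} form an element of the superjet of $V$. Such inclusions were later proved for recursive utilities by Nie et al. \cite{NSW17}, for fully coupled forward-backward systems by Hu et al. \cite{HJX20}, and for stochastic partial differential equations by Stannat and Wessels \cite{SW21}.

Our setting is the risk-sensitive one. The state solves
\[
dX(s)=b(s,X(s),u(s))ds+\sigma(s,X(s),u(s))dW(s),
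\]
and, for a given $\mu>0$, the cost is
\[
\mu^{-1}\log\E\exp\Big\{\mu\int_t^Tf(s,X(s),u(s))ds+\mu h(X(T))\Big\}.
\]
El Karoui and Hamad\`ene \cite{EH03} represented this cost by a \emph{backward stochastic differential equation} (BSDE) with a quadratic generator. For such equations the DPP was studied by Moon \cite{M21}, and the global MP by Hu et al. \cite{HJX22} and, with unbounded terminal data, by Hu, Li and Wen \cite{HLW26}. Dong and Shi related the two principles for smooth $V$ in \cite{DS25}. In \cite{DS26} they removed the smoothness and proved, for one-dimensional $W$, that along an optimal trajectory $\bX$,
\begin{equation}\label{DS}
\{p(s)\}\times[P(s),\infty)\subseteq D_x^{2,+}V(s,\bX(s)),\qquad
D_x^{2,-}V(s,\bX(s))\subseteq\{p(s)\}\times(-\infty,P(s)].
\end{equation}
They also obtained the corresponding inclusions in the time variable.

Both statements in \eqref{DS} come from an upper bound for $V$. They do not say how much larger the superjet is, and the second is void when the subjet is empty. To identify the jets one needs a lower bound for $V$ near the trajectory. For deterministic Mayer problems with a regular Hamiltonian, Cannarsa et al. \cite{CFS15} obtained one by carrying a subjet at the initial point forward along a Riccati equation. For degenerate elliptic Bellman equations, Federico et al. \cite{FFR25} proved first-order differentiability of semiconvex supersolutions along the range of the diffusion matrix. For nondegenerate diffusions, Krylov's occupation estimate and Alexandrov-type theorem \cite{K80,K87} give twice differentiability along trajectories at almost all times. With one-dimensional noise, as in \cite{DS26}, the diffusion is degenerate as soon as the state has dimension two.

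This paper proves second-order lower bounds for degenerate diffusions. The data satisfy the assumptions of \cite{DS26}, and $W$ may have any dimension. Write $\bs$ for the diffusion coefficient along the optimal pair. Our contributions are the following.

(1) With no further assumption, \eqref{DS} holds at all times simultaneously, and the loss in it satisfies a dissipation inequality driven by $P\bs-q$ (Theorem \ref{T1}). This bounds the matrices in the superjet from below, in the mean, in the directions that the noise can reach through the linearized system.

(2) If the Gramian of the linearized system is invertible on $[t,s]$ for every $s>t$, then the first inclusion in \eqref{DS} is an equality on $(t,T]$ if and only if $P\bs=q$ almost everywhere (Theorem \ref{T2}).

(3) Suppose that the optimal pair is at a H\"ormander point (Definition \ref{DH}) at almost all times. Then $V$ is twice differentiable along the trajectory at almost all times, and at those times its parabolic jets are computed from the optimal pair and $p$ (Theorem \ref{T3}). Moreover, the Hessian has a c\`adl\`ag version $\Gamma\le P$ such that, almost surely,
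\begin{equation}\label{sandwich}
\{p(s)\}\times[\Gamma(s),\infty)\subseteq D_x^{2,+}V(s,\bX(s))\subseteq\{p(s)\}\times[\Gamma(s-),\infty),\qquad\forall s\in(t,T].
\end{equation}
The superjet is therefore known exactly outside a countable set of times. The process $\Gamma$ is a semimartingale, and it solves the second-order adjoint equation with an additional nondecreasing term (Theorem \ref{T4}).

Several ideas are borrowed. Perturbing the noise and compensating by Girsanov's theorem goes back to Bismut \cite{B81}, and the notion of a dissipation inequality is due to Willems \cite{W72}. For (3) we need an occupation measure to be absolutely continuous. For kinetic equations, stronger quantitative estimates were recently obtained by Hao and Zhang \cite{HZ26}; see also \cite{LMM26}. We use only a qualitative statement, but for general H\"ormander systems, and we include a proof. It adapts the method of De Philippis and Rindler \cite{DR16}, which combines frozen coefficients with singular integrals and was carried over to Carnot groups in \cite{DMM22}.

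Section 2 contains the problem and the analytic tools. Section 3 collects what we need from MP and DPP. The main results are stated in Section 4 and illustrated in Section 5. Section 6 lists the questions left open, and the Appendix contains the proofs.

\emph{Notations.} $\mathbb S^n$ is the space of symmetric $n\times n$ matrices, ordered as quadratic forms. We put $[P,\infty)=\{S\in\mathbb S^n:S\ge P\}$ and define $(-\infty,P]$ likewise. The columns of $\sigma$ and $q$ are $\sigma^j$ and $q_j$. For a set $E$, $|E|$ is its Lebesgue measure. The constant $C$ may change from line to line.

\section{Problem statement and preliminaries}

\subsection{Problem formulation}

Fix $T>0$, $\mu>0$ and a nonempty compact set $U\subset\R^m$. An element of $\mathcal U^w[t,T]$ consists of a complete probability space $(\Omega,\F,\bP)$, a $d$-dimensional Brownian motion $W$ with $W(t)=0$ and augmented natural filtration $\{\F_s\}$, and a progressively measurable $U$-valued process $u$. The state equation in $\R^n$ is
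\begin{equation}\label{SDE}
dX(s)=b(s,X(s),u(s))ds+\sigma(s,X(s),u(s))dW(s),\qquad X(t)=x,
\end{equation}
and the cost and the value function are
\begin{gather*}
J(t,x;u)=\mu^{-1}\log\E\exp\Big\{\mu\int_t^Tf(s,X(s),u(s))ds+\mu h(X(T))\Big\},\\
V(t,x)=\inf_{u\in\mathcal U^w[t,T]}J(t,x;u).
\end{gather*}

\noindent{\bf Assumption 1.} $b,\sigma,f,h$ are continuous, and twice differentiable in $x$. Their first and second derivatives in $x$ are bounded, and Lipschitz in $x$ uniformly in $(s,u)$.

\smallskip
\noindent{\bf Assumption 2.} $f$ and $h$ are bounded.

\smallskip
Both follow from Assumptions 1, 2 and 4 of \cite{DS26}, and they are in force throughout.

\smallskip
{\bf Problem (RS).} Given $(t,x)\in[0,T)\times\R^n$, find $\bu\in\mathcal U^w[t,T]$ with $J(t,x;\bu)=V(t,x)$.

\smallskip
We fix $(t,x)$ and an optimal control $\bu$, with state $\bX$. A bar on a coefficient or on one of its derivatives means evaluation at $(s,\bX(s),\bu(s))$. We write $\mathcal S$ for the continuous adapted processes whose supremum has all moments, and $\mathcal M$ for the progressively measurable processes $\psi$ such that $\int_t^T|\psi|^2ds$ has all moments.

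\subsection{Equivalent recursive problem and change of measure}

Define $\bar M$ and $\bar Y$ by
\[
\bar M(s)=\E\Big[\exp\Big\{\mu\int_t^T\bar f\,dr+\mu h(\bX(T))\Big\}\Big|\F_s\Big]=\exp\Big\{\mu\int_t^s\bar f\,dr+\mu\bar Y(s)\Big\}.
\]
The martingale $\bar M$ lies between two positive constants. Hence $d\bar M=\mu\bar M\ip{\bar Z}{dW}$ for some $\bar Z\in\mathcal M$, and
\begin{equation}\label{BSDE}
d\bar Y=-\Big(\bar f+\frac\mu2|\bar Z|^2\Big)ds+\ip{\bar Z}{dW},\qquad\bar Y(T)=h(\bX(T)).
\end{equation}
Let $\tP$ be the measure with density $\bar M(T)/\bar M(t)$ with respect to $\bP$, and let $\tE$ be its expectation. Then $\widetilde W=W-\mu\int_t^\cdot\bar Z\,dr$ is a $\tP$-Brownian motion. The spaces $\mathcal S$ and $\mathcal M$ are the same under both measures.

\subsection{Analytic tools}

We first recall the parabolic version of Alexandrov's theorem \cite[Appendix 2]{K87}.

\begin{mylem}\label{LAlex}
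Let $v(s,y)$ be continuous, convex in $y$ and monotone in $s$ on the product of an open interval and an open ball. Then for almost every $(s,y)$ there are $v_s\in\R$, $v_x\in\R^n$ and $v_{xx}\in\mathbb S^n$ such that
\begin{equation}\label{taylor}
v(s+r,y+z)=v(s,y)+v_sr+\ip{v_x}z+\tfrac12\ip{v_{xx}z}z+o(|r|+|z|^2).
\end{equation}
\end{mylem}

Smooth vector fields satisfy \emph{H\"ormander's condition} if they and their iterated brackets span the tangent space at every point. Let $B_0,\dots,B_l$ be such real vector fields on the torus $\mathbb T^N$, with degrees $d_0=2$ and $d_1=\dots=d_l=1$. Let $\rho(z,z')$ be the infimum of those $r>0$ for which $z$ and $z'$ are joined by an absolutely continuous curve $\zeta:[0,1]\to\mathbb T^N$ with $\dot\zeta=\sum_ic_ir^{d_i}B_i(\zeta)$ and $\sum_ic_i^2\le1$. Denote the open $\rho$-balls by $\B(z,r)$.

\begin{mylem}\label{LSub}
(1) $\rho$ is a metric that induces the usual topology, and $|\B(z,2r)|\le C|\B(z,r)|$.

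(2) There are $c_0\in(0,1)$ and, for $z\in\mathbb T^N$ and $0<r\le1$, smooth functions $0\le\phi_{z,r}\le1$, supported in $\B(z,r)$ and equal to $1$ on $\B(z,c_0r)$, with $|B_{i_1}\cdots B_{i_j}\phi_{z,r}|\le C_jr^{-d_{i_1}-\dots-d_{i_j}}$.

(3) There is a linear operator $\mathcal G$ on $C^\infty(\mathbb T^N)$ with $(B_0+\sum_{i\ge1}B_i^2)\mathcal G=I+\mathcal R$, where $\mathcal R$ has a smooth kernel. Each $\T\in\{\mathcal G,\ B_i\mathcal G,\ B_iB_j\mathcal G:1\le i,j\le l\}$ is bounded on $L^2$ and satisfies $\|\T\phi_{z,r}\|_\infty\le C$. Its kernel is smooth off the diagonal and, with $B_i$ acting on $z$,
\[
|B_i\T(z,z')|\le C\rho(z,z')^{-d_i}\,|\B(z,\rho(z,z'))|^{-1},\qquad0\le i\le l.
\]
\end{mylem}

These facts originate in \cite{RS76,NSW85}. In this form they are contained in Chapters 3, 5 and 8 of Street \cite{S23}. In the terminology of that book, $B_0+\sum B_i^2$ and its adjoint are maximally subelliptic of degree $2$, the parametrix $\mathcal G$ is a singular integral operator of order $-2$, and (3) lists the growth and cancellation properties of operators of order $0$.

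The following consequence is proved in the Appendix.

\begin{mylem}\label{LAC}
Let $A_0,\dots,A_l$ satisfy H\"ormander's condition on an open set $O\subset\R^N$. Let $\nu\ge0$ be a finite Borel measure on $O$, and let $a=(a_{ij})$ and $\beta=(\beta_i)$ be locally bounded Borel functions with
\begin{equation}\label{FP}
\int_O\Big(A_0\varphi+\sum_{i,j=1}^la_{ij}A_iA_j\varphi+\sum_{i=1}^l\beta_iA_i\varphi\Big)d\nu=0,\qquad\forall\varphi\in C_c^\infty(O).
\end{equation}
Then the restriction of $\nu$ to $\{a+a^\top>0\}$ is absolutely continuous.
\end{mylem}

\section{MP and DPP}

The function $e^{\mu V}$ is the value function of a classical problem with terminal cost $e^{\mu h}$ and bounded discount rate $-\mu f$. The classical theory (\cite[Chapter 3]{K80}, \cite[Chapters IV and V]{FS06}; see also \cite{M21}) therefore gives the next lemma. The generalized Hamiltonian is
\[
G(s,y,u,p,S)=f+\ip pb+\frac\mu2|\sigma^\top p|^2+\frac12\tr(\sigma\sigma^\top S),
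\]
where $f,b,\sigma$ are evaluated at $(s,y,u)$.

\begin{mylem}\label{LDPP}
$V$ is a bounded continuous viscosity solution of $V_s+\inf_{u\in U}G(s,y,u,V_x,V_{xx})=0$, $V(T,\cdot)=h$. Let $X$ solve \eqref{SDE} on any filtered probability space on which $W$ is a Brownian motion and $u$ is progressively measurable. Then
\[
\exp\Big\{\mu\int_t^sf(r,X(r),u(r))dr+\mu V(s,X(s))\Big\}
\]
is a submartingale. It is a martingale if $u$ is optimal. In particular, $\bar Y(s)=V(s,\bX(s))$.
\end{mylem}

Let $D_x^{1,+}V(s,y)$ be the Fr\'echet superdifferential of $V(s,\cdot)$ at $y$.

\begin{mylem}\label{LReg}
$V(s,\cdot)$ is Lipschitz and semiconcave, uniformly in $s$. There is a Borel set $\Sigma\subset(0,T)\times\R^n$ of full measure such that, at each $(s,y)\in\Sigma$, the function $V$ has the expansion \eqref{taylor}, and
\begin{equation}\label{grad}
\pi=V_x(s,y)+V_{xx}(s,y)z+o(|r|^{1/2}+|z|)\quad\text{uniformly in }\pi\in D_x^{1,+}V(s+r,y+z).
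\end{equation}
\end{mylem}

\begin{proof}
The first two derivatives of the state in its initial value have moments bounded uniformly in the initial pair and the control. So $J(s,\cdot;u)$ and $e^{\mu J(s,\cdot;u)}$ have uniformly bounded first and second derivatives. Their infima $V$ and $w=e^{\mu V}$ are therefore Lipschitz and semiconcave in $y$.

Apply Lemma \ref{LDPP} to a constant control started at $(s,y)$. For $r>0$, semiconcavity gives
\[
w(s,y)\le e^{Cr}\,\E\,w(s+r,X(s+r))\le w(s+r,y)+C(1+|y|^2)r.
\]
Thus, on each ball and for large $C$, the function $C|y|^2-Cs-V$ is convex in $y$ and nonincreasing in $s$. Lemma \ref{LAlex} provides $\Sigma$.

For \eqref{grad}, let $g$ be $V$ minus its Taylor polynomial at $(s,y)$. Let $\pi'\in D_x^{1,+}g(s+r,y+z)$ be nonzero, $\lambda=|r|^{1/2}+|z|$ and $\eps\in(0,1)$. For small $\lambda$ we have $|g(s+r,\cdot)|\le\eps^2\lambda^2$ within distance $\lambda$ of $y+z$. The semiconcavity inequality at $y+z-\eps\lambda\pi'/|\pi'|$ then gives $\eps\lambda|\pi'|\le C\eps^2\lambda^2$. Hence $\pi'=o(\lambda)$.
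\end{proof}

We turn to the adjoint equations. Put
\[
H(s,y,z,u,p,q)=\ip pb+f+\sum_{j=1}^d\ip{q_j+\mu z_jp}{\sigma^j}.
\]
Let $\bar H_x$ and $\bar H_{xx}$ be its state derivatives at $(s,\bX,\bar Z,\bu,p,q)$, and let $\kappa_j=(\bs_x^j)^\top p+q_j$. The first-order and second-order adjoint equations are
\begin{align}
dp&=-\Big[\bar H_x+\mu\sum_j\bar Z_jq_j\Big]ds+\sum_jq_jdW^j,&p(T)&=h_x(\bX(T)),\label{adj1}\\
dP&=-\Big[\mathbb L(s,P,Q)+\bar H_{xx}+\mu\sum_j\kappa_j\kappa_j^\top\Big]ds+\sum_jQ_jdW^j,&P(T)&=h_{xx}(\bX(T)),\label{adj2}
\end{align}
where
\begin{align*}
\mathbb L(s,P,Q)=\bar b_x^\top P+P\bar b_x+\sum_j\Big\{&(\bs_x^j)^\top P\bs_x^j+(\bs_x^j)^\top(Q_j+\mu\bar Z_jP)\\
&+(Q_j+\mu\bar Z_jP)\bs_x^j+\mu\bar Z_jQ_j\Big\}.
\end{align*}
For $d=1$ these are the equations of \cite{DS26}. They have unique solutions $(p,q)$ and $(P,Q)$ in $\mathcal S\times\mathcal M$. Indeed, in the unknowns $(\bar Mp,\bar M(q_j+\mu\bar Z_jp))$ and $(\bar MP,\bar M(Q_j+\mu\bar Z_jP))$ they become linear BSDEs with bounded coefficients, whose free terms have $L^1(t,T)$-norms with all moments.

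Finally, let $\Phi$ be the invertible matrix process given by $d\Phi=\bar b_x\Phi\,ds+\sum_j\bs_x^j\Phi\,dW^j$, $\Phi(t)=I$. For $e\in\R^n$ and a bounded progressively measurable $\R^d$-valued process $k$, the process
\begin{equation}\label{xi}
\xi^{e,k}(s)=\Phi(s)\Big(e+\int_t^s\Phi^{-1}\bs k\,dr\Big)
\end{equation}
solves $d\xi=(\bar b_x\xi+\bs k)ds+\sum_j\bs_x^j\xi\,dW^j$, $\xi(t)=e$. This is the linearized system, steered through the noise. Its Gramian on $[s_1,s_2]$ is
\[
\mathcal C(s_1,s_2)=\int_{s_1}^{s_2}\Phi^{-1}\bs\bs^\top\Phi^{-\top}dr.
\]

\section{Main results}

The superjet $D_x^{2,+}V(s,y)$ is the set of $(\pi,S)\in\R^n\times\mathbb S^n$ such that
\[
V(s,y+z)\le V(s,y)+\ip\pi z+\tfrac12\ip{Sz}z+o(|z|^2).
\]
The right parabolic superjet $D_{t+,x}^{1,2,+}V(s,y)$ is the set of $(c,\pi,S)$ such that, for $r\ge0$,
\[
V(s+r,y+z)\le V(s,y)+cr+\ip\pi z+\tfrac12\ip{Sz}z+o(r+|z|^2).
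\]
The subjets $D_x^{2,-}$ and $D_{t+,x}^{1,2,-}$ are defined by the opposite inequalities. We measure the loss in \eqref{DS} by
\begin{equation}\label{delta}
\delta(s,v)=\liminf_{\eps\downarrow0,\ v'\to v}\frac2{\eps^2}\Big\{V(s,\bX(s))+\eps\ip{p(s)}{v'}+\frac{\eps^2}2\ip{P(s)v'}{v'}-V(s,\bX(s)+\eps v')\Big\}.
\end{equation}
This is a second subderivative in the sense of \cite{RW98}, and it is lower semicontinuous in $v$. By compactness of the unit sphere,
\begin{equation}\label{char}
(p(s),S)\in D_x^{2,+}V(s,\bX(s))\iff\ip{(P(s)-S)v}v\le\delta(s,v)\quad\forall v\in\R^n.
\end{equation}
If $\pi\in D_x^{1,+}V(s,\bX(s))$ and $\pi\ne p(s)$, then $\delta(s,p(s)-\pi)=+\infty$. Hence
\begin{equation}\label{finite}
\delta(s,v)<\infty\quad\forall v\in\R^n\quad\Longrightarrow\quad D_x^{1,+}V(s,\bX(s))\subseteq\{p(s)\}.
\end{equation}
In these terms, \eqref{DS} says that $\delta\ge0$. Our first theorem adds an upper bound for $\delta$ in terms of the $n\times d$ matrix
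\[
\Theta(s)=P(s)\bs(s)-q(s).
\]
All four theorems of this section are proved in the Appendix.

\begin{mythm}\label{T1}
Let Assumptions 1 and 2 hold, and let $\bu$ be optimal for Problem (RS).

(i) Almost surely, $\delta(s,\cdot)\ge0$ and \eqref{DS} holds for all $s\in[t,T]$. Also $\bar Z=\bs^\top p$ almost everywhere.

(ii) For every $\xi=\xi^{e,k}$ as in \eqref{xi} and all stopping times $t\le\tau_1\le\tau_2\le T$,
\begin{equation}\label{diss}
\tE\big[\delta(\tau_2,\xi(\tau_2))\,\big|\,\F_{\tau_1}\big]\le\delta(\tau_1,\xi(\tau_1))+2\,\tE\Big[\int_{\tau_1}^{\tau_2}\ip{\Theta k}\xi dr\,\Big|\,\F_{\tau_1}\Big].
\end{equation}

(iii) Let $\tau$ be a stopping time, and let $S$ be $\F_\tau$-measurable with $(p(\tau),S)\in D_x^{2,+}V(\tau,\bX(\tau))$ almost surely. Then, for every $\xi=\xi^{0,k}$,
\[
\tE\big[\ip{(P(\tau)-S)\xi(\tau)}{\xi(\tau)}^+\big]\le2\,\tE\int_t^\tau\ip{\Theta k}\xi dr.
\]
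\end{mythm}

The next result concerns the times at which
\begin{equation}\label{equal}
D_x^{2,+}V(s,\bX(s))=\{p(s)\}\times[P(s),\infty).
\end{equation}
Let $\Pi(s)$ be the orthogonal projection of $\R^d$ onto $\ker\Theta(s)$, and put
\[
\mathcal C_0(s)=\int_t^s\Phi^{-1}\bs\,\Pi\,\bs^\top\Phi^{-\top}dr,\qquad s^*=\inf\{s\in[t,T]:\Theta=0\text{ a.e. on }[s,T]\}.
\]

\begin{mythm}\label{T2}
Under the assumptions of Theorem \ref{T1}, the following statements hold almost surely.

(i) The equality \eqref{equal} fails at every $s\in[t,s^*)$.

(ii) For every $s$, $\delta(s,\cdot)$ vanishes on the range of $\Phi(s)\mathcal C_0(s)$. Thus \eqref{equal} holds whenever $\mathcal C_0(s)$ is invertible, and in particular whenever $s>s^*$ and $\mathcal C(s^*,s)$ is invertible.

(iii) If $\mathcal C(t,s)$ is invertible for every $s>t$, then \eqref{equal} holds for all $s\in(t,T]$ if and only if $P\bs=q$ a.e. on $[t,T]$.
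\end{mythm}

To identify the jets when $\Theta\ne0$, we need a structural condition. Let $\mathcal L^u\varphi=\ip b{\varphi_x}+\frac12\tr(\sigma\sigma^\top\varphi_{xx})$.

\begin{mydef}\label{DH}
A triple $(s_0,y_0,u_0)\in(0,T)\times\R^n\times U$ is a \emph{H\"ormander point} if there are an open neighborhood $O\subset(0,T)\times\R^n$ of $(s_0,y_0)$, smooth vector fields $A_0,\dots,A_l$ that satisfy H\"ormander's condition on $O$, and continuous functions $a=(a_{ij})$, $\beta=(\beta_i)$ on $O\times U$, such that
\begin{equation}\label{frame}
\partial_s+\mathcal L^u=A_0+\sum_{i,j=1}^la_{ij}(\cdot,u)A_iA_j+\sum_{i=1}^l\beta_i(\cdot,u)A_i\quad\text{on }O,\quad\forall u\in U,
\end{equation}
with $a+a^\top\ge0$ on $O\times U$ and $a+a^\top>0$ at $(s_0,y_0,u_0)$.
\end{mydef}

\begin{Remark}\label{Rchain}
The H\"ormander points form a relatively open set. It contains every triple at which $\sigma\sigma^\top>0$. For a degenerate example with $d=1$ and any $n$, consider
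\[
dX_1=b_1(s,X,u)ds+\sigma_1(s,X,u)dW,\qquad dX_i=b_i(s,X_{i-1},\dots,X_n)ds\quad(2\le i\le n),
\]
where $b_2,\dots,b_n$ are smooth and $\partial_{x_{i-1}}b_i\ne0$. Take $A_0=\partial_s+\sum_{i\ge2}b_i\partial_{x_i}$ and $A_1=\partial_{x_1}$. Then every triple with $\sigma_1\ne0$ is a H\"ormander point. No further smoothness of $b_1,\sigma_1,f,h$ is needed.
\end{Remark}

Let $\mathcal D$ be the set of $(s,\omega)\in(t,T)\times\Omega$ for which $(s,\bX(s),\bu(s))$ is a H\"ormander point, and let $\mathcal D_s\subset\Omega$ be its section at time $s$. Define
\begin{equation}\label{cov}
\gamma(s,y)=\lim_{r\downarrow0}\frac{n+2}{r^2}\operatorname{Cov}\big(p(s),\bX(s)\,\big|\,\mathcal D_s\cap\{|\bX(s)-y|<r\}\big)
\end{equation}
wherever the limit exists. Here $\operatorname{Cov}$ is the cross-covariance matrix under $\bP$, conditioned on the indicated event.

\begin{mythm}\label{T3}
Under the assumptions of Theorem \ref{T1}, the following hold for almost every $(s,\omega)\in\mathcal D$. The matrix $\Gamma(s)=\gamma(s,\bX(s))$ exists, and $V$ has the expansion \eqref{taylor} at $(s,\bX(s))$ with
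\[
V_x=p(s),\qquad V_{xx}=\Gamma(s),\qquad V_s=-\bar G(s),
\]
where $\bar G(s)=G(s,\bX(s),\bu(s),p(s),\Gamma(s))$. Consequently,
\begin{equation}\label{jets}
\begin{aligned}
D_{t+,x}^{1,2,+}V(s,\bX(s))&=[-\bar G(s),\infty)\times\{p(s)\}\times[\Gamma(s),\infty),\\
D_{t+,x}^{1,2,-}V(s,\bX(s))&=(-\infty,-\bar G(s)]\times\{p(s)\}\times(-\infty,\Gamma(s)].
\end{aligned}
\end{equation}
Moreover, $\Gamma(s)\le P(s)$, $\Gamma(s)\bs(s)=q(s)$, and $\bu(s)$ minimizes $G(s,\bX(s),\cdot,p(s),\Gamma(s))$ over $U$.
\end{mythm}

Theorem \ref{T3} leaves out a Lebesgue null set of times. The dissipation inequality reaches those times too, under the following assumption.

\smallskip
\noindent{\bf Assumption 3.} $(s,\bX(s),\bu(s))$ is a H\"ormander point for almost every $(s,\omega)$.

\begin{mythm}\label{T4}
Let Assumptions 1, 2 and 3 hold, and let $\bu$ be optimal for Problem (RS). Then there is an adapted c\`adl\`ag $\mathbb S^n$-valued process $\Gamma$ on $(t,T]$, with $\Gamma(s)=\gamma(s,\bX(s))$ almost everywhere and $\Gamma(T)=h_{xx}(\bX(T))$, that has the following properties.

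(i) Almost surely, for every $s\in(t,T]$, the function $V(s,\cdot)$ is differentiable at $\bX(s)$, $\Gamma(s-)\le\Gamma(s)\le P(s)$, the inclusions \eqref{sandwich} hold, and $D_x^{2,-}V(s,\bX(s))\subseteq\{p(s)\}\times(-\infty,\Gamma(s)]$. In particular, almost surely,
\[
D_x^{2,+}V(s,\bX(s))=\{p(s)\}\times[\Gamma(s),\infty)\quad\text{for all but countably many }s\in(t,T].
\]

(ii) On each interval $[s_0,T]$ with $s_0>t$,
\begin{equation}\label{adjK}
d\Gamma=-\Big[\mathbb L(s,\Gamma,\Upsilon)+\bar H_{xx}+\mu\sum_j\kappa_j\kappa_j^\top\Big]ds+\sum_j\Upsilon_jdW^j+dK.
\end{equation}
Here $\Upsilon$ is predictable with $\int_{s_0}^T|\Upsilon|^2ds<\infty$ almost surely, and $K$ is predictable, c\`adl\`ag and nondecreasing in $\mathbb S^n$.
\end{mythm}

\begin{Remark}
Theorem \ref{T1}(i) contains Theorem 4.1 of \cite{DS26}. Theorems 4.2 and 4.3 of that paper use the time slope $-\mathcal H_1$, where
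\[
\mathcal H_1=\ip p{\bar b}+\bar f+\frac\mu2|\bar Z|^2+\tr(\bs^\top q)-\frac12\tr(\bs^\top P\bs).
\]
Almost everywhere on $\mathcal D$ we have $-\mathcal H_1=-\bar G+\frac12\tr(\bs^\top(P-\Gamma)\bs)\ge-\bar G$. So there \eqref{jets} implies those theorems and gives the exact loss in them.
\end{Remark}

\section{Some examples}

All three examples have $n=2$ and $d=1$. The first shows that Assumption 3 does not make $V$ differentiable everywhere.

\smallskip
{\bf Example 5.1.} Let $U=\{-1,1\}$, $f=0$, $h(x)=e^{-x_2^2}$ and
\[
dX_1=u\,ds+X_1dW,\qquad dX_2=X_1ds.
\]
By Remark \ref{Rchain}, all triples with $x_1\ne0$ are H\"ormander points. With $g(s)=\exp\{W(s)-(s-t)/2\}$ we have $X_1(s)/g(s)=x_1+\int_t^su/g\,dr$. The derivative of this function is nonzero almost everywhere, so its zero set is null. Hence Assumption 3 holds for every initial pair and every optimal control.

Now start at $x=0$. Then $|X_2(T)|\le\zeta:=\int_t^Tg(s)\int_t^sg(r)^{-1}dr\,ds$, with equality for $u\equiv1$ and for $u\equiv-1$. Both controls are therefore optimal. The functions $J(t,\cdot;\pm1)$ touch $V(t,\cdot)$ from above at $0$, with the distinct $x_2$-derivatives $\mp2\tE[\zeta e^{-\zeta^2}]$. So $V(t,\cdot)$ has a kink at $0$ for every $t<T$, and the initial time must be excluded in Theorem \ref{T4}.

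\smallskip
{\bf Example 5.2.} Let $U=[-1,1]$, $f=\frac12(u-\sin x_2)^2$, $h=0$, $dX_1=dW$ and $dX_2=X_1ds$. Assumption 3 holds, $\bu=\sin\bX_2$ is optimal, and $V$, $\bar Z$, $p$ and $q$ vanish. Formula \eqref{cov} gives $\Gamma=0$, whereas
\[
\ip{P(s)v}v=\E\Big[\int_s^T\cos^2\bX_2(r)\,\big((r-s)v_1+v_2\big)^2dr\,\Big|\,\F_s\Big]>0\qquad(v\ne0,\ s<T).
\]
Thus \eqref{DS} is strict at every $s<T$, and $dK=\operatorname{diag}(0,\cos^2\bX_2)\,ds$. The relations $\Gamma\bs=q$ and $\Gamma\le P$ do not determine $\Gamma$: the larger matrix $\operatorname{diag}(0,\det P/P_{11})$ also satisfies them.

\smallskip
The last example shows that one system of vector fields must serve for all controls in \eqref{frame}.

\smallskip
{\bf Example 5.3.} Let $U=[-2,2]\times[0,1]$ and
\[
dX_1=dW,\qquad dX_2=(\sin X_1+u_1+u_2)ds,\qquad f=\tfrac12(\sin x_1+u_1)^2+\tfrac12u_2^2.
\]
Let $h=h(x_2)$ be smooth, constant for large $|x_2|$, equal to $x_2^2/2$ on $[-1,1]$ and at least $1/2$ elsewhere. Minimize the cost path by path over $v=\sin X_1+u_1$ and $u_2\ge0$. For $0\le x_2\le1$, the minimizer is $v=-x_2/(1+T-s)$, $u_2=0$. For $-1\le x_2<0$, it is $v=u_2=-x_2/(1+2(T-s))$. Both are realized by admissible controls, so
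\[
V(s,x)=\frac{x_2^2}{2(1+T-s)}\quad(0\le x_2\le1),\qquad V(s,x)=\frac{x_2^2}{2(1+2(T-s))}\quad(-1\le x_2<0).
\]
The optimal trajectory from $x_2=0$ stays on that line. Hence $V(s,\cdot)$ is not twice differentiable at $\bX(s)$ for any $s<T$.

Yet for each constant control, the fields $\partial_{x_1}$ and $\partial_s+(\sin x_1+u_1+u_2)\partial_{x_2}$ satisfy H\"ormander's condition. Also, $\Phi^{-1}\bs=(1,-\int_t^s\cos\bX_1dr)^\top$, so the Gramian is invertible on every interval. Neither property can replace Definition \ref{DH} in Theorem \ref{T3}.

\section{Concluding remarks}

We have complemented the inclusions of \cite{DS26} with bounds in the opposite direction. The dissipation inequality needs no assumption beyond those of that paper. The criterion $P\bs=q$ for equality needs an invertible Gramian: in Example 5.2 of \cite{DS26} one has $\bs=q=0$, and the inclusion is strict. The formulas involving $\Gamma$ are proved under the H\"ormander structure of Definition \ref{DH}, and Example 5.3 shows that twice differentiability can fail without it.

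Two questions remain under Assumption 3. We do not know whether $K$ can jump, and hence whether the countable exceptional set in Theorem \ref{T4} can be nonempty. We have also identified the subjet only at almost all times.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Proof of Theorem \ref{T1}}

\begin{proof}
Step 1. Perturbation of the initial state and of the noise.

Fix a bounded progressively measurable $d\times n$ matrix process $\mathbf k$. For $\theta=(y,\alpha)\in\R^n\times\R^n$, let
\[
dX^\theta=b(s,X^\theta,\bu)ds+\sigma(s,X^\theta,\bu)(dW+\mathbf k\alpha\,ds),\qquad X^\theta(t)=y,
\]
and define
\begin{gather*}
\mathcal E^\alpha(s)=\exp\Big\{-\int_t^s\ip{\mathbf k\alpha}{dW}-\frac12\int_t^s|\mathbf k\alpha|^2dr\Big\},\\
M(s,\theta)=\mathcal E^\alpha(s)\exp\Big\{\mu\int_t^sf(r,X^\theta,\bu)dr+\mu V(s,X^\theta(s))\Big\},\qquad\widehat M(s,\theta)=\E[M(T,\theta)|\F_s].
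\end{gather*}
Under the measure with density $\mathcal E^\alpha(T)$, the process $W+\int_t^\cdot\mathbf k\alpha\,dr$ is a Brownian motion. By Lemma \ref{LDPP}, $M(\cdot,\theta)$ is thus a $\bP$-submartingale. It follows that
\[
R(s,\theta)=\frac{\widehat M(s,\theta)-M(s,\theta)}{\mu\bar M(s)}
\]
is a nonnegative continuous $\tP$-supermartingale. At $\theta_0=(x,0)$ we have $M=\widehat M=\bar M$.

We use the standard results on SDEs with parameters (\cite[Chapter 2]{K80}, \cite[Section 4.6]{Ku90}). Under Assumption 1, $X^\theta$ is twice differentiable in $\theta$, and its derivatives solve the differentiated equations. The derivatives of order at most two are locally Lipschitz in $\theta$ for every norm $(\E\sup_s|\cdot|^r)^{1/r}$. Since $V(T,\cdot)=h$, the same holds for $M(T,\theta)$ in every $L^r$.

By Doob's inequality and Kolmogorov's criterion, we may therefore choose versions of $X^\theta(s)$ and $\widehat M(s,\theta)$ that are almost surely $C^2$ in $\theta$, with derivatives continuous in $(s,\theta)$. The derivatives of $\widehat M(s,\theta)$ are the conditional expectations of those of $M(T,\theta)$. By continuity, almost surely $R\ge0$ for all $(s,\theta)$.

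\medskip
Step 2. Duality.

Fix $(e,\alpha)$ and put $k=\mathbf k\alpha$. In Steps 2 and 3, a prime on a function of $\theta$ denotes its derivative at $\eps=0$ along $\theta=(x+\eps e,\eps\alpha)$. Then $X'=\xi:=\xi^{e,k}$, and $\eta=X''$ solves
\[
d\eta=\Big(\bar b_x\eta+\bar b_{xx}[\xi,\xi]+2\sum_jk_j\bs_x^j\xi\Big)ds+\sum_j\big(\bs_x^j\eta+\bs_{xx}^j[\xi,\xi]\big)dW^j,\qquad\eta(t)=0.
\]
With $\hat X=X^\theta(s)-\bX(s)$, set
\[
F(s,\theta)=\int_t^sf(r,X^\theta,\bu)dr+\bar Y(s)+\ip{p(s)}{\hat X}+\tfrac12\ip{P(s)\hat X}{\hat X}.
\]
Then
\[
F'=\ip p\xi+\int_t^s\ip{\bar f_x}\xi dr,\qquad F''=\ip p\eta+\ip{P\xi}\xi+\int_t^s\big(\ip{\bar f_x}\eta+\bar f_{xx}[\xi,\xi]\big)dr.
\]
It\^o's formula, \eqref{adj1} and \eqref{adj2} give
\begin{align*}
dF'&=\ip p{\bs k}ds+\sum_j\ip{\kappa_j}\xi d\widetilde W^j,\\
dF''&=\Big\{2\ip{P\bs k}\xi+\sum_j\big(2k_j\ip p{\bs_x^j\xi}-\mu\ip{\kappa_j}\xi^2\big)\Big\}ds\\
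&\quad+\sum_j\Big\{\ip{\kappa_j}\eta+\ip p{\bs_{xx}^j[\xi,\xi]}+\ip{Q_j\xi}\xi+2\ip{P\bs_x^j\xi}\xi\Big\}d\widetilde W^j.
\end{align*}
The integrands of the stochastic integrals belong to $\mathcal M$. Put
\[
\ell_1(s)=\mu F'(s)-\int_t^s\ip k{dW},\qquad\ell_2(s)=\mu F''(s)-\int_t^s|k|^2dr.
\]
By the terminal conditions of $p$ and $P$, $\ell_1(T)$ and $\ell_2(T)$ are the first and second derivatives of $\log M(T,\theta)$. Hence
\begin{equation}\label{Mder}
\widehat M'(s)=\bar M(s)\,\tE[\ell_1(T)|\F_s],\qquad\widehat M''(s)=\bar M(s)\,\tE[\ell_2(T)+\ell_1(T)^2|\F_s].
\end{equation}
We also have
\[
d\ell_1=\mu\ip{\bs^\top p-\bar Z}kds+\sum_j\big(\mu\ip{\kappa_j}\xi-k_j\big)d\widetilde W^j.
\]

Take $e=0$ for a moment. Since $\widehat M(t,x,\eps\alpha)\ge e^{\mu V(t,x)}$, with equality at $\eps=0$, we get $\widehat M'(t)=0$. That is, $\tE\int_t^T\ip{\bs^\top p-\bar Z}kds=0$. As $k$ is arbitrary, $\bar Z=\bs^\top p$.

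Thus $\ell_1$ is a $\tP$-martingale for every $(e,\alpha)$. The $\tP$-drift of $\ell_2+\ell_1^2$ is
\[
2\mu\ip{P\bs k}\xi+\sum_j\Big\{2\mu k_j\ip p{\bs_x^j\xi}-\mu^2\ip{\kappa_j}\xi^2-k_j^2+\big(\mu\ip{\kappa_j}\xi-k_j\big)^2\Big\}=2\mu\ip{\Theta k}\xi.
\]
Let
\[
I_{e,\alpha}(s)=\tE\Big[\int_s^T\ip{\Theta k}\xi dr\,\Big|\,\F_s\Big],
\]
which is a quadratic form in $(e,\alpha)$ whose coefficients are continuous processes. From \eqref{Mder} we obtain $(\log\widehat M)'=\ell_1$ and $(\log\widehat M)''=\ell_2+2\mu I_{e,\alpha}$. Therefore the function
\[
D(s,\theta)=\mu^{-1}\log\frac{\widehat M(s,\theta)}{\mathcal E^\alpha(s)}-F(s,\theta),
\]
which is $C^2$ in $\theta$, satisfies
\begin{equation}\label{Dder}
D(s,\theta_0)=0,\qquad D'(s)=0,\qquad D''(s)=2I_{e,\alpha}(s).
\end{equation}
By continuity, almost surely \eqref{Dder} holds for all $s$, $e$ and $\alpha$.

\medskip
Step 3. A pathwise formula for $\delta$.

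We claim that almost surely, for all $s$, $e$ and $\alpha$,
\begin{equation}\label{key}
\N_{e,\alpha}(s):=\liminf_{\eps\downarrow0,\ \tilde e\to e}\frac2{\eps^2}R(s,x+\eps\tilde e,\eps\alpha)=\delta\big(s,\xi^{e,\mathbf k\alpha}(s)\big)+2I_{e,\alpha}(s).
\end{equation}
Let $\varrho=\mu^{-1}\log(\widehat M/M)\ge0$. As $\theta\to\theta_0$, we have $\varrho\to0$ and $R=(1+o(1))\varrho$. By the definitions,
\[
\varrho=D(s,\theta)+\Big\{V(s,\bX(s))+\ip{p(s)}{\hat X}+\tfrac12\ip{P(s)\hat X}{\hat X}-V(s,\bX(s)+\hat X)\Big\}.
\]
Take $\theta=(x+\eps\tilde e,\eps\alpha)$ with $\eps\downarrow0$ and $\tilde e\to e$. Then $D/\eps^2\to I_{e,\alpha}(s)$ by \eqref{Dder}, and $\hat X/\eps\to\xi(s)$.

Conversely, $\Phi(s)$ is invertible, so $(y,\alpha)\mapsto(X^{(y,\alpha)}(s),\alpha)$ is a local diffeomorphism at $\theta_0$. Given $\eps_i\downarrow0$ and $v_i\to\xi(s)$, there are thus $e_i\to e$ such that $\hat X=\eps_iv_i$ at $\theta=(x+\eps_ie_i,\eps_i\alpha)$ for large $i$. Comparison with \eqref{delta} proves \eqref{key}.

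For $\alpha=0$, \eqref{key} gives $\delta(s,\Phi(s)e)\ge0$ for all $s$ and $e$. By \eqref{char}, this is the first inclusion in \eqref{DS}. The second follows by comparing an element of the subjet with $(p(s),P(s))$. This proves (i).

\medskip
Step 4. The supermartingale property.

Fix $\alpha$ and a nonempty compact set $E\subset\R^n$. By compactness of $E$ and continuity of $R$,
\[
\N_{E,\alpha}(s):=\min_{e\in E}\N_{e,\alpha}(s)=\sup_{i\ge1}\ \inf\ \frac2{\eps^2}R(s,x+\eps\tilde e,\eps\alpha),
\]
where the infimum is over rational $\eps\in(0,1/i)$ and rational $\tilde e$ with $\operatorname{dist}(\tilde e,E)<1/i$. Each infimum is taken over countably many nonnegative continuous supermartingales, and it increases with $i$. So $\N_{E,\alpha}$ is optional. Optional sampling and monotone convergence give
\begin{equation}\label{super}
\tE[\N_{E,\alpha}(\tau_2)|\F_{\tau_1}]\le\N_{E,\alpha}(\tau_1)\quad\text{for all stopping times }\tau_1\le\tau_2.
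\end{equation}
Given $k$, choose $\mathbf k$ and $\alpha$ with $\mathbf k\alpha=k$, and take $E=\{e\}$. Then \eqref{key} and \eqref{super} give \eqref{diss}. Part (iii) follows from \eqref{char} and \eqref{diss} with $e=0$ and $\tau_1=t$, because $\delta(t,0)=0$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

\begin{proof}
Step 1. Proof of (i).

Take $\mathbf k=w\,\Theta^\top\Phi$ with $w=(1+|\Theta^\top\Phi|)^{-1}$, and let $\Psi(s)=\Phi(s)\int_t^s\Phi^{-1}\bs\mathbf k\,dr$. For $\alpha=-\lambda e$ we have
\[
\xi^{e,\mathbf k\alpha}=(\Phi-\lambda\Psi)e,\qquad I_{e,\alpha}(s)=-\lambda\ip{S_1(s)e}e+\lambda^2\ip{S_2(s)e}e,
\]
where $S_2$ is a continuous $\mathbb S^n$-valued process and
\[
S_1(s)=\tE\Big[\int_s^Tw\,\Phi^\top\Theta\Theta^\top\Phi\,dr\,\Big|\,\F_s\Big].
\]
The left side of \eqref{key} is nonnegative. So almost surely, for all $s$, $e$ and $\lambda$,
\[
\delta\big(s,(\Phi(s)-\lambda\Psi(s))e\big)\ge2\lambda\ip{(S_1(s)-\lambda S_2(s))e}e.
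\]
For small $\lambda>0$, the matrix $\Phi(s)-\lambda\Psi(s)$ is invertible, and the right side defines a quadratic form lying below $\delta(s,\cdot)$. If \eqref{equal} holds at $s$, then by \eqref{char} every such form is nonpositive. Hence $0\le S_1(s)\le\lambda S_2(s)$ for small $\lambda$, and $S_1(s)=0$.

Let $\tau_0\le T$ be the first zero of the continuous process $\tr S_1$. Then $\tE\int_{\tau_0}^Tw\tr(\Phi^\top\Theta\Theta^\top\Phi)dr=0$, so $\Theta=0$ a.e. on $[\tau_0,T]$. Thus \eqref{equal} at $s$ implies $s\ge\tau_0\ge s^*$.

\medskip
Step 2. Proof of (ii) and (iii).

Now take $\mathbf k=w\,\Pi\,\bs^\top\Phi^{-\top}$ with $w=(1+|\Phi^{-1}\bs|)^{-1}$. Then $\Theta\mathbf k=0$ and
\[
\xi^{0,\mathbf k\alpha}(s)=\Phi(s)\mathcal C_w(s)\alpha,\qquad\mathcal C_w(s)=\int_t^sw\,\Phi^{-1}\bs\,\Pi\,\bs^\top\Phi^{-\top}dr.
\]
Since $w>0$, the symmetric matrices $\mathcal C_w(s)$ and $\mathcal C_0(s)$ have the same kernel, and hence the same range.

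By \eqref{diss}, the nonnegative optional process $\delta(s,\Phi(s)\mathcal C_w(s)\alpha)$ vanishes at every stopping time. By the optional section theorem, almost surely it vanishes for all $s$ and all rational $\alpha$. As $\delta(s,\cdot)$ is nonnegative and lower semicontinuous, this extends to all $\alpha$.

If $\mathcal C_0(s)$ is invertible, then $\delta(s,\cdot)\equiv0$, and \eqref{equal} follows from \eqref{char} and \eqref{finite}. For $s>s^*$ we have $\mathcal C_0(s)\ge\mathcal C(s^*,s)$. This proves (ii). Part (iii) follows from (i) and (ii).
\end{proof}

\subsection{Proof of Lemma \ref{LAC}}

\begin{proof}
Step 1. Test functions for a null set.

We work in the setting of Lemma \ref{LSub}. Let $\nu'\ge0$ be a measure on $\mathbb T^N$ with mass $\mathfrak m\in(0,\infty)$, and let $E$ be a compact set with $|E|=0$. For large $\lambda$ we construct smooth functions $g_\lambda\ge\mathbf 1_E$, whose supports shrink to $E$ as $\lambda\to\infty$, such that
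\begin{equation}\label{test}
\|g_\lambda\|_{L^1}\to0,\qquad\int|\T g_\lambda|^2d\nu'\le C\mathfrak m
\end{equation}
for each operator $\T$ of Lemma \ref{LSub}(3). The constant does not depend on $\nu'$, $E$ or $\lambda$.

Let $O_\lambda$ be the union of all balls $\B$ with $\nu'(\B)>\lambda|\B|$ and of an open neighborhood of $E$ of measure at most $\mathfrak m/\lambda$. The $5r$-covering lemma gives $|O_\lambda|\le C\mathfrak m/\lambda$. Every ball that meets $O_\lambda^c$ satisfies $\nu'(\B)\le\lambda|\B|$. By the same covering lemma and outer regularity,
\begin{equation}\label{outside}
\nu'(E')\le C\lambda|E'|\quad\text{for every Borel set }E'\subset O_\lambda^c.
\end{equation}

Choose points $z_i\in O_\lambda$, with $r_i=\rho(z_i,O_\lambda^c)/10$, such that the balls $\B(z_i,c_0r_i/5)$ are disjoint and the balls $\B(z_i,c_0r_i)$ cover $O_\lambda$. Write $\B_i=\B(z_i,r_i)$. If $3\B_i$ meets $3\B_j$, then $r_j/r_i\in[1/2,2]$. By doubling, for each $i$ this happens for at most $C$ indices $j$. Since $|O_\lambda|\to0$, we have $\sup_ir_i\to0$.

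Take a finite set $\mathcal J$ such that the balls $\B(z_j,c_0r_j)$, $j\in\mathcal J$, meet $E$ and cover it. Put $g=g_\lambda=\sum_{j\in\mathcal J}\phi_{z_j,r_j}$. Then $\mathbf 1_E\le g\le C\mathbf 1_{O_\lambda}$, and only the last bound in \eqref{test} remains to be proved.

Fix $i$ and write $g=g_1+g_2$, where $g_1$ collects the terms with $\B_j\cap3\B_i\ne\emptyset$. There are at most $C$ of them, so $\|\T g_1\|_\infty\le C$. The function $g_2$ is bounded by $C$ and vanishes on $3\B_i$. For $z\in\B_i$ and $z'\notin3\B_i$, integrating the kernel estimate along a curve from $z_i$ to $z$ gives
\[
|\T(z,z')-\T(z_i,z')|\le\frac{Cr_i}{\rho(z_i,z')\,|\B(z_i,\rho(z_i,z'))|}.
\]
Summing over dyadic annuli, we get $|\T g_2(z)-\T g_2(z_i)|\le C$. So the oscillation of $\T g$ on $\B_i$ is at most $C$, and
\[
\sup_{\B_i}|\T g|^2\le C+\frac2{|\B_i|}\int_{\B_i}|\T g|^2dz.
\]
The ball $11\B_i$ meets $O_\lambda^c$, so $\nu'(\B_i)\le C\lambda|\B_i|$. Multiply the last inequality by $\nu'(\B_i)$ and sum over $i$. With \eqref{outside} and the $L^2$ bound for $\T$, this yields
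\[
\int|\T g|^2d\nu'\le C\mathfrak m+C\lambda\|\T g\|_{L^2}^2\le C\mathfrak m+C\lambda|O_\lambda|\le C\mathfrak m.
\]

\medskip
Step 2. Freezing the coefficients.

Fix $z_0\in O$, a vector $\beta^0$, and a matrix $a^0$ with positive definite symmetric part. The operator $L=A_0+\sum a^0_{ij}A_iA_j+\sum\beta_i^0A_i$ equals $B_0+\sum_{i=1}^lB_i^2$. Here $(B_1,\dots,B_l)$ is obtained from $(A_1,\dots,A_l)$ by a constant invertible matrix, and
\[
B_0=A_0+\sum_i\beta_i^0A_i+\frac14\sum_{i,j}(a^0_{ij}-a^0_{ji})[A_i,A_j].
\]
These fields generate the same Lie algebra as the $A_i$.

Take small Euclidean balls $O'\Subset O''\Subset O$ centered at $z_0$, and regard a neighborhood of $\overline{O''}$ as a subset of $\mathbb T^N$. Multiply the $B_i$ by a cutoff function equal to $1$ near $\overline{O''}$. Add the fields $\chi_0\partial_1,\dots,\chi_0\partial_N$, each of degree one, where the smooth function $\chi_0$ vanishes exactly on $\overline{O''}$. Lemma \ref{LSub} applies to the resulting system, whose operator agrees with $L$ on $O''$.

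Let $\chi\in C_c^\infty(O'')$ be nonnegative and equal to $1$ on $O'$. Use $\chi\varphi$ as a test function in \eqref{FP}, where $\varphi\in C^\infty(\mathbb T^N)$. This gives
\[
\int(L\varphi)\chi\,d\nu=\sum_I\int(B_I\varphi)\,c_I\,d\nu,
\]
where $B_I$ runs over the products of zero, one or two of the fields $B_1,\dots,B_l$. The $c_I$ are bounded and vanish outside $O''$. On $O'$, the function $c=\sum_I|c_I|$ is at most $C(|a-a^0|+|\beta-\beta^0|)$. With $\varphi=\mathcal Gg$ we obtain
\begin{equation}\label{param}
\int(g+\mathcal Rg)\chi\,d\nu=\sum_I\int(B_I\mathcal Gg)\,c_I\,d\nu,\qquad g\in C^\infty(\mathbb T^N).
\end{equation}

\medskip
Step 3. Conclusion.

Let $E\subset O'\cap\{|a-a^0|+|\beta-\beta^0|<\eps\}$ be compact, with $|E|=0$ and $\nu(E)>0$. Let $O_1$ be open with $E\subset O_1\subset O'$. Apply Step 1 to $\nu'=\nu|_{O_1}$, and insert $g_\lambda$ into \eqref{param}.

Since $\|g_\lambda\|_{L^1}\to0$, we have $\mathcal Rg_\lambda\to0$ uniformly. Since the supports shrink to $E$, also $B_I\mathcal Gg_\lambda\to0$ uniformly outside $O_1$. The Cauchy--Schwarz inequality and \eqref{test} give
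\[
\nu(E)\le C\,\nu(O_1)^{1/2}\Big(\int_{O_1}c^2d\nu\Big)^{1/2}.
\]
Letting $O_1$ decrease to $E$, we find $\nu(E)\le C\eps\,\nu(E)$, with $C$ independent of $E$ and $\eps$. This is impossible for small $\eps$.

By inner regularity, $\nu$ is therefore absolutely continuous on $O'\cap\{|a-a^0|+|\beta-\beta^0|<\eps\}$, where $O'$ and $\eps$ depend on $(z_0,a^0,\beta^0)$. By Lindel\"of's theorem in the space of these triples, countably many such sets cover $\{a+a^\top>0\}$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

\begin{proof}
Step 1. The optimal trajectory avoids null sets.

Take $O$, $A_i$, $a$ and $\beta$ as in Definition \ref{DH}, and replace $O$ by $O\cap\{s>t\}$. Let $\nu$ be the image of $ds\otimes\bP$ under $(s,\omega)\mapsto(s,\bX(s))$, restricted to $O$. Let $\hat a(z)$ and $\hat\beta(z)$ be the conditional means of $a(s,\bX,\bu)$ and $\beta(s,\bX,\bu)$ given $(s,\bX(s))=z$. They are locally bounded. By It\^o's formula and \eqref{frame}, $\nu$ satisfies \eqref{FP} with these coefficients. By Lemma \ref{LAC}, $\nu$ is absolutely continuous on $\{\hat a+\hat a^\top>0\}$.

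Let $\Pi_0(z)$ be the orthogonal projection onto $\ker(\hat a+\hat a^\top)(z)$. The nonnegative function $\tr\big(\Pi_0(s,\bX)\,(a+a^\top)(s,\bX,\bu)\big)$ has conditional mean zero, so it vanishes almost everywhere. Hence $\Pi_0(s,\bX)=0$ almost everywhere on the set where $(a+a^\top)(s,\bX,\bu)>0$.

Countably many sets of the form $\{(z,u)\in O\times U:a+a^\top>0\}$ cover the H\"ormander points. Thus the image of $(ds\otimes\bP)|_{\mathcal D}$ under $(s,\omega)\mapsto(s,\bX(s))$ has a density $\psi(s,y)$. In particular, $(s,\bX(s))\in\Sigma$ almost everywhere on $\mathcal D$. At such points, \eqref{DS} gives $V_x=p(s)$ and $V_{xx}\le P(s)$.

\medskip
Step 2. The formula for the Hessian.

For almost every $s$, the measure $\bP(\mathcal D_s\cap\{\bX(s)\in\cdot\})$ has density $\psi(s,\cdot)$. Let $y$ be a Lebesgue point of this density, with $\psi(s,y)>0$ and $(s,y)\in\Sigma$. Almost everywhere on $\mathcal D$, $\bX(s)$ is such a point.

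Condition on the event in \eqref{cov}. As $r\downarrow0$, the law of $(\bX(s)-y)/r$ converges in total variation to the uniform law on the unit ball, whose covariance is $I/(n+2)$. Since $p(s)\in D_x^{1,+}V(s,\bX(s))$, \eqref{grad} gives
\[
p(s)=V_x(s,y)+V_{xx}(s,y)(\bX(s)-y)+o(r)
\]
uniformly on that event. Hence $\gamma(s,y)=V_{xx}(s,y)$.

\medskip
Step 3. Identification of $q$ and $V_s$.

Let $s$ be a Lebesgue point of $\bs$ and $q$ as $L^2(\Omega)$-valued functions, and of $\bs\bs^\top$ and the drifts of $\bX$, $p$ and $\bar Y$ as $L^1(\Omega)$-valued functions. Almost every $s$ qualifies. Put $\Omega_s=\{(s,\bX(s))\in\Sigma\}\in\F_s$, and let $\Delta_r$ denote the increment over $[s,s+r]$. The family $r^{-1/2}\Delta_r\bX$ is bounded in $L^4$.

By \eqref{grad}, $r^{-1/2}(\Delta_rp-V_{xx}\Delta_r\bX)\to0$ in probability on $\Omega_s$. By the choice of $s$, it follows that
\[
\mathbf 1_{\Omega_s}\big(q(s)-V_{xx}\bs(s)\big)\,r^{-1/2}\Delta_rW\to0\quad\text{in probability}.
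\]
The vector $r^{-1/2}\Delta_rW$ is standard Gaussian and independent of $\F_s$. So $q(s)=V_{xx}\bs(s)$ on $\Omega_s$.

Let $\mathfrak r(r,z)$ be the remainder in \eqref{taylor} for $V$ at $(s,\bX(s))$. As $V$ is bounded, $\sup|\mathfrak r(r,z)|/(|r|+|z|^2)$ is finite on $\Omega_s$. Let $\Omega'\subset\Omega_s$ be any $\F_s$-measurable event on which this supremum and the Taylor coefficients are bounded. Then $r^{-1}\mathbf 1_{\Omega'}\mathfrak r(r,\Delta_r\bX)$ is bounded in $L^2$ and tends to zero in probability, so it tends to zero in $L^1$. Now
\[
\Delta_r\bar Y=V_sr+\ip{p(s)}{\Delta_r\bX}+\tfrac12\ip{V_{xx}\Delta_r\bX}{\Delta_r\bX}+\mathfrak r(r,\Delta_r\bX).
\]
Integrate over $\Omega'$, divide by $r$ and let $r\downarrow0$. By \eqref{BSDE} and $\bar Z=\bs^\top p$,
\[
\E\big[\mathbf 1_{\Omega'}\big(V_s+G(s,\bX(s),\bu(s),p(s),V_{xx})\big)\big]=0.
\]
Since $\Omega'$ is arbitrary, $V_s=-\bar G(s)$ almost everywhere on $\mathcal D$.

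A viscosity solution satisfies its equation at every point where \eqref{taylor} holds. So $\bu(s)$ minimizes $G$. Finally, \eqref{jets} follows from \eqref{taylor}.
\end{proof}

\subsection{Proof of Theorem \ref{T4}}

\begin{proof}
Step 1. One-sided limits of the loss.

We use \eqref{key} and \eqref{super} with $\alpha=0$, and write
\[
\N_e(s)=\delta(s,\Phi(s)e),\qquad\N_E(s)=\min_{e\in E}\N_e(s).
\]
Note that $\N_e(T)=0$. By Assumption 3 and Step 1 of the preceding proof, there is a countable dense set $\mathbb D\subset(t,T)$ such that almost surely $(s,\bX(s))\in\Sigma$ for all $s\in\mathbb D$. For these $s$,
\[
\N_e(s)=\ip{\Lambda_0(s)e}e,\qquad\Lambda_0(s)=\Phi(s)^\top\big(P(s)-V_{xx}(s,\bX(s))\big)\Phi(s)\ge0.
\]

Fix $s_0\in\mathbb D$ and a compact set $E$. Multiply $\N_E$ by the positive $\F_{s_0}$-measurable factor $(1+|\Lambda_0(s_0)|)^{-1}$. By \eqref{super}, the product is an integrable optional strong supermartingale on $[s_0,T]$. By Mertens' theorem \cite[Appendix I]{DM82}, almost every path of such a process has finite left and right limits. Set $\N_E(T+)=0$.

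Let $\tau$ be a stopping time with values in $(s_0,T]$. Apply \eqref{super} to $\tau$ and $(\tau+1/i)\wedge T$. Fatou's lemma and right continuity of the filtration give $\N_E(\tau+)\le\N_E(\tau)$.

Since the filtration is Brownian, $\tau$ is announced by stopping times $\tau_i\ge s_0$, and $\bigvee_i\F_{\tau_i}=\F_\tau$. Letting $i\to\infty$ in $\tE[\N_E(\tau)|\F_{\tau_i}]\le\N_E(\tau_i)$ gives $\N_E(\tau)\le\N_E(\tau-)$.

Now use the section theorem, and let $s_0\downarrow t$. Almost surely,
\begin{equation}\label{lr}
\N_E(s+)\le\N_E(s)\le\N_E(s-)<\infty,\qquad\forall s\in(t,T],
\end{equation}
simultaneously for all rational points $E=\{e\}$ and all closed balls $E$ with rational center and radius.

\medskip
Step 2. Proof of (i).

By polarization, $\Lambda(s)=\lim_{\mathbb D\ni r\downarrow s,\,r>s}\Lambda_0(r)$ exists for all $s\in(t,T)$. Set $\Lambda(T)=0$. Then $\Lambda\ge0$ is adapted and c\`adl\`ag on $(t,T]$, and $\Lambda(s-)$ is the left limit of $\Lambda_0$ along $\mathbb D$. Computing the limits in \eqref{lr} along $\mathbb D$, we find
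\[
\min_{e\in E}\ip{\Lambda(s)e}e\le\N_E(s)\le\min_{e\in E}\ip{\Lambda(s-)e}e.
\]
Let $e\in\R^n$ be arbitrary. For a lower bound on $\N_e(s)$, use rational balls that contain $e$ and shrink to it. For an upper bound, use rational points and the lower semicontinuity of $e\mapsto\N_e(s)$. This gives
\begin{equation}\label{both}
\ip{\Lambda(s)e}e\le\delta(s,\Phi(s)e)\le\ip{\Lambda(s-)e}e,\qquad\forall s\in(t,T],\ e\in\R^n.
\end{equation}

Define $\Gamma=P-\Phi^{-\top}\Lambda\Phi^{-1}$. Then $\Gamma(s-)\le\Gamma(s)\le P(s)$ and $\Gamma(T)=h_{xx}(\bX(T))$. By \eqref{both} and \eqref{finite}, $D_x^{1,+}V(s,\bX(s))=\{p(s)\}$. A semiconcave function is differentiable wherever its superdifferential is a singleton. The inclusions \eqref{sandwich} now follow from \eqref{char} and \eqref{both}, and the subjet inclusion follows from the first of them.

A c\`adl\`ag path has at most countably many jumps. At a continuity time with $(s,\bX(s))\in\Sigma$, \eqref{both} gives $\Gamma(s)=V_{xx}(s,\bX(s))$. So $\Gamma(s)=\gamma(s,\bX(s))$ almost everywhere, by Theorem \ref{T3}.

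\medskip
Step 3. Proof of (ii).

It suffices to take $s_0\in\mathbb D$. Up to the factor used in Step 1, $\ip{\Lambda e}e$ is the right-continuous regularization of a nonnegative $\tP$-supermartingale on $[s_0,T]$. It is therefore a supermartingale. By uniqueness of the Doob--Meyer decomposition and polarization,
\begin{equation}\label{DoobMeyer}
d\Lambda=d(\tP\text{-local martingale})-d\widehat K,
\end{equation}
where $\widehat K$ is predictable, c\`adl\`ag and nondecreasing in $\mathbb S^n$. Put $dK=\Phi^{-\top}\,d\widehat K\,\Phi^{-1}$.

The process $P-\Gamma=\Phi^{-\top}\Lambda\Phi^{-1}$ is then a special semimartingale. By Brownian martingale representation, there are $\Upsilon$ and a predictable process $\mathcal A$ of finite variation with
\[
d(P-\Gamma)=d\mathcal A+\sum_j(Q_j-\Upsilon_j)dW^j.
\]
Apply It\^o's formula to $\Lambda=\Phi^\top(P-\Gamma)\Phi$, and use $dW=d\widetilde W+\mu\bar Z\,ds$. This gives
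\[
d\Lambda=\Phi^\top\big[d\mathcal A+\mathbb L(s,P-\Gamma,Q-\Upsilon)ds\big]\Phi+d(\tP\text{-local martingale}).
\]
Comparison with \eqref{DoobMeyer} yields $d\mathcal A=-\mathbb L(s,P-\Gamma,Q-\Upsilon)ds-dK$. Subtracting the resulting equation for $P-\Gamma$ from \eqref{adj2}, and using the linearity of $\mathbb L$, we obtain \eqref{adjK}.
\end{proof}

\end{document}
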